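\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}

\title{\textbf{The Optimal Guaranteed Gain from Smoothing Regression Quantiles under Log-Concave Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the Koenker--Bassett regression quantile of order $\tau$ can be improved when the error law is known only to be log-concave. Consider a linear model with $n$ observations, $p$ regressors and leverages $\ell_i$. The largest relative reduction in the mean squared error of the fitted quantiles that any estimator can guarantee is
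\[
\frac{\sqrt2-1+o(1)}{\sqrt{\pi\tau(1-\tau)}}\cdot\frac1p\sum_{i=1}^n\ell_i^{3/2},
\]
which is of order $\sqrt{p/n}$. This holds for all sufficiently spread deterministic designs, and the only growth condition is $p/n\to0$. In particular, the regression quantile is inadmissible over log-concave errors once $p/n$ is below a constant.

The bound is attained by one Newton step on a smoothed check loss, with bandwidth equal to $h=1$ times the estimated standard error of each fitted value. For Gaussian errors the leading gain increases with $h$. For asymmetric Laplace errors, which are least favourable, it peaks at $h=1$ and turns into a loss beyond $h=2\sqrt2$.
\end{abstract}

\section{Introduction}

An empirical quantile uses the observations near it only through the side on which they fall. Smoothing recovers some of the discarded information, but it can also do harm, and the right amount appears to depend on the unknown distribution.

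Let $Y$ have density $f$, mean $m$ and $\tau$-quantile $q_\tau$. Throughout, write
\[
v=\tau(1-\tau),\qquad \psi(u)=\tau-\mathbf 1\{u<0\},\qquad \rho(u)=u\psi(u).
\]
\citet{MDE1} smooth the quantile towards the mean. They add a quadratic term of weight $h$ to the absolute loss, together with a linear term that keeps the target at $q_\tau$. Their asymptotic variance can be written as
\begin{equation}\label{eq:source}
\mathrm{avar}(h)=\frac{4v+4h\,\E\rho(Y-q_\tau)+h^2\Var(Y)}{(2f(q_\tau)+h)^2},
\qquad
\mathrm{avar}'(0)=\frac{f(q_\tau)\,\E\rho(Y-q_\tau)-v}{f(q_\tau)^3}.
\end{equation}
They contrast the Gaussian and Laplace laws, and they leave open the extension to regression and the choice of $h$ from data. The linear term involves the unknown difference $m-q_\tau$. When this is estimated, the first-order gain disappears \citep[Theorem~2]{MDE2}.

Formula \eqref{eq:source} nevertheless singles out a class of distributions and an extreme member of it. By Lemma~\ref{lem:blc} below, $\mathrm{avar}'(0)\le0$ for every log-concave law. Equality holds only for the asymmetric Laplace laws, with density proportional to $\exp(-\rho(y-q_\tau)/b)$. For instance, at the median of the standard Laplace law, \eqref{eq:source} equals $1+h^2/(1+h)^2\ge1$. (The value $0.667$ tabulated for this case by \citet{MDE1} does not agree with their formula.) Under such a law the empirical quantile is an efficient maximum likelihood estimator. Any improvement that holds across the whole class must therefore be of second order.

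Second-order improvements are known in two situations. In the first, the dimension is fixed and the density is smooth near the quantile. Kernel smoothing then lowers the asymptotic mean squared error \citep{Falk,SM,KS,FGH}, and averaging over subsamples also brings second-order improvements \citep{KnB}. The kernel results exclude a kink at the quantile, and their optimal bandwidths depend on derivatives of the density. For growing dimension, \citet{HPTZ} give error bounds and linear representations for smoothed regression quantiles.

In the second situation the error law is known. The Laplace median loses information of order $\sqrt n$ \citep{Fisher}, and weighted order statistics recover part of it \citep{SN,AT}. For Gaussian designs with $p$ proportional to $n$, \citet{Bean} derive the best convex loss for a given log-concave law.

None of these results answers the following question. How much can be gained over the regression quantile \emph{simultaneously for all} log-concave errors, and can a smoothing rule computed from the data achieve it?

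\section{A Family of Smoothed Regression Quantiles}\label{sec:family}

We observe $Y=X\beta+\varepsilon\in\mathbb R^n$. The matrix $X$ is deterministic, has $p$ linearly independent columns, and has nonzero rows $x_i^\top$. The errors are independent with common distribution function $F$ and density $f$, where $F(0)=\tau$ and $f(0)>0$. Let $V$ be the column space of $X$ and $H$ the orthogonal projection onto $V$. Put
\[
\ell_i=H_{ii},\qquad s_i=\sqrt{\ell_i},\qquad \kappa=\frac pn,\qquad
\Lambda=\sum_{i=1}^n s_i^3,\qquad \sigma=\frac{\sqrt v}{f(0)}.
\]
The regression quantile $\hat\beta$ of \citet{KB} minimises $\sum_i\rho(Y_i-x_i^\top b)$. If there are several minimisers, we take the lexicographically smallest. Its residuals are $r_i=Y_i-x_i^\top\hat\beta$, and $\sigma s_i$ is the usual standard error of $x_i^\top\hat\beta$.

Let $N=\lceil n\kappa^{1/3}\rceil$, and let $r_{(N)}$ be the $N$th smallest nonzero value of $|r_i|$. We estimate $\sigma$ by
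\[
\hat\sigma=2\sqrt v\,n\,r_{(N)}/N .
\]
Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For $h>0$, define
\begin{equation}\label{eq:est}
\hat\beta_h=\hat\beta-\frac{\hat\sigma}{\sqrt v}\,(X^\top X)^{-1}\sum_{i=1}^n x_i\,
k_h\!\left(\frac{r_i}{\hat\sigma s_i}\right),
\qquad k_h(u)=\sgn(u)\,\Phi(-|u|/h),
\end{equation}
with $\sgn(0)=0$. Away from zero, $\psi-k_h$ is the derivative of $\rho$ convolved with the $\mathcal N(0,h^2)$ density. So \eqref{eq:est} is a Newton step for a smoothed check loss, with the Hessian replaced by an estimate of $f(0)X^\top X$ and the zero residuals left unsmoothed. At the median, this loss passes from absolute error to a rescaled squared error as the bandwidth grows.

Smoothing at the scale of the standard error is not a new idea. It is the induced smoothing of \citet{BW}, and the estimator of \citet{HD} uses it implicitly in the location model \citep[see][]{SM}. What is new here is its optimality.

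For a symmetric matrix $A$ with $0\preceq A\preceq H$, the risk of an estimator $T$ is
\[
R_A(T)=\sigma^{-2}\,\E\,\langle X(T-\beta),AX(T-\beta)\rangle .
\]
Up to scaling, this covers every quadratic loss. The risk $R=R_H$ is the standardised total squared error of the fitted quantiles.

Let $\mathcal L$ be the class of all $F$ with $F(0)=\tau$ such that $\log F$ and $\log(1-F)$ are concave. These are the bi-log-concave laws of \citet{DKW}. They include all log-concave laws with $\tau$-quantile zero, and also some multimodal ones. The use of this condition for order statistics goes back to \citet{Tukey}.

\section{Main Contributions}

Set $\gamma^*=(\sqrt2-1)/\sqrt\pi\approx0.2337$. Under one condition on the design, and as $p/n\to0$, we prove the following.
\begin{itemize}
\item[i)] The risk difference between $\hat\beta$ and $\hat\beta_h$ has an explicit second-order expansion. The density may have kinks and heavy tails (Theorem~\ref{thm:exp}).
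\item[ii)] For each $0<h<2\sqrt2$, the estimator $\hat\beta_h$ dominates $\hat\beta$ uniformly over $\mathcal L$ (Corollary~\ref{cor:dom}).
\item[iii)] No estimator has a better guarantee than $\hat\beta_1$, which attains
\begin{equation}\label{eq:main}
\inf_T\ \sup_{\beta\in\mathbb R^p,\,F\in\mathcal L}\ \frac{R(T)}{R(\hat\beta)}
=1-\frac{\gamma^*+o(1)}{\sqrt v}\cdot\frac{\Lambda}{p}.
\end{equation}
The asymmetric Laplace law is least favourable (Theorem~\ref{thm:opt}).
\end{itemize}
The error terms are uniform in $n$ and $p$. Hence, if $p/n$ stays at a small positive constant, a fixed fraction of the risk is removed for all log-concave errors.

Section~\ref{sec:cons} gives the assumptions and moment bounds, and Section~\ref{sec:exp} the expansion. Section~\ref{sec:eff} proves domination and optimality. Section~\ref{sec:num} evaluates the constants.

\section{Consistency}\label{sec:cons}

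\paragraph{Regularity assumptions.} Fix $\tau\in(0,1)$ and a constant $K\ge1$.
\begin{itemize}
\item[(A1)] For all $u\in V$ and $I\subset\{1,\dots,n\}$,
\[
\sum_{i\in I}u_i^2\le K\Big(\frac{|I|+p}{n}\Big)^{2/3}|u|^2 .
\]
\item[(A2)] After rescaling to $\sigma=1$, we have $\PP(|\varepsilon_1|>y)\le Ky^{-1/K}$ for $y>0$, and there is a measurable $g$ with $|g|\le K$ such that
\[
|f(y)-\sqrt v+\Gamma(y)|\le Ky^2\quad\text{for all }y,\qquad\text{where }\Gamma(y)=\int_0^y g .
\]
\end{itemize}
Condition (A1) says that no small set of rows carries a direction of the design. Conditions of this type are used in robust regression \citep{dNS}. By H\"older's inequality, (A1) holds whenever $n^2\sum_i\ell_i^3$ is bounded, which covers the usual designs with fixed $p$.

It also holds, with probability tending to one, for independent isotropic sub-Gaussian rows whenever $p/n$ is small. Indeed, Theorem~5.39 of \citet{Ver} and a union bound over $I$ give the inequality with the factor $C(p+|I|\log(en/|I|))/n$.

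\paragraph{Conventions.} Constants $c,C>0$ depend only on $\tau,K,h$, and on the parameters $q,L$ where these appear. We assume that $\kappa$ is small enough in terms of the same quantities, and note that $n\ge1/\kappa$. A term $o(1)$ tends to zero as $\kappa\to0$, uniformly in $n,p,X,F$ and $A$. Products and scalar functions of vectors act coordinatewise, $|\cdot|$ is the Euclidean norm, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$.

Both $\hat\beta$ and $\hat\beta_h$ are regression and scale equivariant, so we take $\beta=0$ and $\sigma=1$. We write
\[
t=X\hat\beta,\qquad z=\frac{H\psi(\varepsilon)}{\sqrt v},\qquad
\nu(x)=\min(x^2,|x|),\qquad \tau_{+1}=1-\tau,\qquad\tau_{-1}=\tau .
\]
Then $\E|z|^2=p$. Symmetrisation and the Khintchine--Kahane inequality give $\|z\|_q\le C\sqrt p$. In this normalisation the asymmetric Laplace law $F_*$ has density $\sqrt v\exp(-\rho(y)/\sqrt v)$, and it satisfies (A2) with $g=\psi$.

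\begin{lemma}\label{lem:blc}
Every $F\in\mathcal L$ satisfies (A2), with $K$ depending only on $\tau$ and with $\tau-1\le g\le\tau$. Moreover $f(0)\E\rho(\varepsilon_1)\le v$, with equality only for rescalings of $F_*$.
\end{lemma}

\begin{proof}
We use Theorem~1 of \citet{DKW}. On $\{0<F<1\}$ the density is positive and locally Lipschitz, $f/(1-F)$ is nondecreasing, $f/F$ is nonincreasing, and $-f^2/(1-F)\le f'\le f^2/F$ almost everywhere. Also
\[
F(y)\le\tau e^{\sqrt v\,y/\tau},\qquad 1-F(y)\le(1-\tau)e^{-\sqrt v\,y/(1-\tau)} .
\]
The monotonicity gives $f\le\sqrt v/\min(\tau,1-\tau)$. So on an interval around zero depending only on $\tau$, $F$ stays away from $0$ and $1$, and $|f'|\le C$. On this interval it follows that $\tau-1-C|y|\le-f'(y)\le\tau+C|y|$. Let $g$ be the projection of $-f'$ onto $[\tau-1,\tau]$ there, and zero elsewhere. This gives (A2).

Integrating the two tail bounds gives
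\[
\E\rho(\varepsilon_1)=(1-\tau)\int_{-\infty}^0F+\tau\int_0^\infty(1-F)\le\sqrt v,
\]
with equality only if $F=F_*$.
\end{proof}

\begin{lemma}\label{lem:design}
Assume (A1). For $u\in V$, let $I(u)$ index the $p$ largest values of $|u_i|$. Then
\begin{gather}
\sum_{i\notin I(u)}u_i^4\le \frac{C|u|^4}{n},\qquad \sum_i|u_i|\ge c\sqrt n\,|u|,\label{eq:d1}\\
\max_i s_i\le C\kappa^{1/3},\qquad \sum_i\ell_i^2\le Cp\kappa,\qquad p\sqrt\kappa\le\Lambda\le Cp\sqrt\kappa,\label{eq:d2}\\
|Hw|\le C\big((|I|+p)/n\big)^{1/3}|w|\quad\text{for every }w\in\mathbb R^n\text{ supported on }I.\label{eq:d3}
\end{gather}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:d3} is the dual form of (A1). For $j\ge p$, the $j$th largest $u_i^2$ is at most $Cj^{-1/3}n^{-2/3}|u|^2$. Squaring and summing gives the first part of \eqref{eq:d1}. The second part follows from
\[
\tfrac12|u|^2\le\sum u_i^2\le\Big(\sum|u_i|\Big)^{2/3}\Big(\sum u_i^4\Big)^{1/3},
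\]
where the sums run over $i\notin I(u)$.

The block $H_{II}$ has rank at most $p$ and norm at most $K((|I|+p)/n)^{2/3}$. Hence $\max_i\ell_i\le C\kappa^{2/3}$, and for $j\ge p$ the $j$th largest leverage is at most $Cpj^{-1/3}n^{-2/3}$. This bounds $\sum\ell_i^2$. Since $\sum\ell_i=p$, the bounds on $\Lambda$ follow from the Jensen and Cauchy--Schwarz inequalities.
\end{proof}

We will often use that $p\kappa^{2/3}$ and $\sqrt{p\kappa\Lambda}$ are both $o(\Lambda)$.

\paragraph{Conditioning on the fit and the residual signs.}
From here on, (A1) and (A2) are in force. Let $\eta_i=\sgn r_i$ and $B=\{i:\eta_i=0\}$, and let $\G$ be the $\sigma$-field generated by $(t,\eta)$. The next lemma rests on the description of basic solutions in \citet{KB}.

\begin{lemma}\label{lem:cond}
Almost surely $|B|=p$. Given $\G$, the errors $\varepsilon_i$ with $i\notin B$ are independent, and $\varepsilon_i$ has law $F$ conditioned on $\eta_i(\varepsilon_i-t_i)>0$.
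\end{lemma}

\begin{proof}
If the rows $X_B$ had rank below $p$, the objective would be locally affine along a line through $\hat\beta$. It would then be locally constant on that line, contradicting the lexicographic rule. Almost surely no $p+1$ observations can be fitted exactly. So $|B|=p$ and $X_B$ is invertible.

By convexity, whether a point is the lexicographically smallest minimiser depends only on the increments of the objective near that point. These increments are determined by the residual signs at the point. Hence, for each possible value $\theta$ of $\eta$, with zero set $B$,
\[
\{\eta=\theta\}=\{\theta_i(\varepsilon_i-x_i^\top X_B^{-1}\varepsilon_B)>0\ \text{for all }i\notin B\}.
\]
On this event $t$ and $\varepsilon_B$ determine each other. Given $\varepsilon_B$, the event is a product set in the remaining errors.
\end{proof}

The first-order condition provides a $\G$-measurable $a\in[\tau-1,\tau]^n$ with $Ha=0$ and $a_i=\psi(r_i)=v\eta_i/\tau_{\eta_i}$ for $i\notin B$. Put
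\[
D=\psi(\varepsilon)-a,\qquad \bar D=\E[D\mid\G],\qquad\text{so that}\quad \sqrt v\,z=HD .
\]
Let $P_i=1-F(t_i)$ if $\eta_i=1$, and $P_i=F(t_i)$ if $\eta_i=-1$. When $\eta_it_i<0$ we have $P_i\ge\tau_{\eta_i}$. For $i\notin B$, Lemma~\ref{lem:cond} and (A2) give
\begin{equation}\label{eq:Dbar}
\bar D_i=\mathbf 1\{\eta_it_i<0\}\frac{F(t_i)-\tau}{P_i}
=\mathbf 1\{\eta_it_i<0\}\frac{\sqrt v\,t_i}{\tau_{\eta_i}}+O(\nu(t_i)).
\end{equation}
For these $i$, the variable $D_i$ is conditionally a Bernoulli variable with a fixed sign, and
\begin{equation}\label{eq:flip}
\PP(\sgn\varepsilon_i\ne\eta_i\mid\G)=|\bar D_i|\le C\min(|t_i|,1).
\end{equation}

\begin{lemma}\label{lem:mom}
For each fixed $q\ge1$, $\|t\|_q\le C\sqrt p$ and $\|\nu(t)\|_q\le C\kappa^{1/3}\sqrt p$.
\end{lemma}

\begin{proof}
Let $S=\{i:\eta_it_i<0\}$. All products $t_i\bar D_i$ are nonnegative, including those with $i\in B$. Therefore
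\[
c\sum_{i\in S}\nu(t_i)\le\langle t,\bar D\rangle=\sqrt v\,\E[\langle t,z\rangle\mid\G]\le|t|\,\E[|z|\mid\G].
\]
From $\langle a,t\rangle=0$ we get $\sum_i|t_i|\le C\sum_{S\cup B}|t_i|$. Since $\sum_B|t_i|\le\sqrt p\,|t|$, \eqref{eq:d1} yields $\sum_S|t_i|\ge c\sqrt n\,|t|$.

Now apply $\nu(x)\ge\lambda|x|-\lambda^2$ and optimise over $\lambda\in[0,1]$. This gives $\sum_S\nu(t_i)\ge c|t|\min(|t|,\sqrt n)$, and so
\begin{equation}\label{eq:trunc}
\min(|t|,\sqrt n)\le C\,\E[|z|\mid\G].
\end{equation}
By Markov's inequality with exponent $2q$, it follows that $\PP(|t|>\sqrt n)\le C\kappa^q$.

To handle this event, let $I$ index the $\lfloor\alpha n\rfloor$ largest $|\varepsilon_i|$, and put $M=\max_{i\notin I}|\varepsilon_i|$. By minimality and \eqref{eq:d1},
\[
0\ge\sum_i\big(\rho(\varepsilon_i-t_i)-\rho(\varepsilon_i)\big)\ge c\sqrt n\,|t|-2\sqrt{\alpha n}\,|t|-nM .
\]
For a small constant $\alpha\le1/4$ this gives $|t|\le C\sqrt n\,M$. For large $y$ we have $\PP(M>y)\le2^n(Ky^{-1/K})^{\alpha n}$, so $\|M\|_{2q}\le C$. By Cauchy--Schwarz, $\E|t|^q\mathbf 1\{|t|>\sqrt n\}\le Cp^{q/2}$. Together with \eqref{eq:trunc}, this proves the first bound.

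The second follows from $|\nu(t)|^2\le C\kappa^{2/3}|t|^2+C|t|^4/n$, which is (A1) on $I(t)$ and \eqref{eq:d1} off $I(t)$.
\end{proof}

\section{Second-Order Risk Expansion}\label{sec:exp}

\paragraph{Linear representation.}

\begin{proposition}\label{prop:lin}
We have $\|\sqrt v(z-t)-H(D-\bar D)\|_2\le C\kappa^{1/3}\sqrt p$ and $\E|t-z|^2\le C\Lambda$.
\end{proposition}

\begin{proof}
Let $\chi(x)=\sqrt v\,(x_+/\tau+x_-/(1-\tau))$, where $x_\pm=\max(\pm x,0)$. Checking the four combinations of signs shows that the leading term in \eqref{eq:Dbar} equals $\sqrt v\,t_i-a_i\chi(t_i)$. Substitute $a=\E[\psi(\varepsilon)\mid\G]-\bar D$ and use \eqref{eq:flip} to obtain
\[
\bar D=\sqrt v\,t-\E[\psi(\varepsilon)\chi(t)\mid\G]+\zeta,
\qquad|\zeta_i|\le C\nu(t_i)+C\mathbf 1\{i\in B\}.
\]
By Lemma~\ref{lem:mom} and \eqref{eq:d3}, $\|H\zeta\|_2\le C\kappa^{1/3}\sqrt p$.

Since $\chi$ is positively homogeneous, $|H(\psi(\varepsilon)\chi(t))|\le\Theta|t|$, where
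\[
\Theta=\sup\Big\{\sum_i\psi(\varepsilon_i)u_i\chi(w_i):\ u,w\in V,\ |u|,|w|\le1\Big\}.
\]
Restricting $u$ and $w$ to a $\kappa$-net costs $C\kappa$ and leaves at most $(3/\kappa)^{2p}$ pairs. For each pair, the indices in $I(u)\cup I(w)$ contribute at most $C\kappa^{2/3}$, by (A1). The rest of the sum is sub-Gaussian with variance proxy $C/n$, by \eqref{eq:d1} and Hoeffding's lemma. The sub-Gaussian maximal inequality gives $\|\Theta\|_4\le C\sqrt{\kappa\log(3/\kappa)}\le C\kappa^{1/3}$.

Thus $\|H\bar D-\sqrt v\,t\|_2\le C\kappa^{1/3}\sqrt p$, which is the first claim. Conditional independence gives
\begin{equation}\label{eq:var}
\E|H(D-\bar D)|^2=\E\sum_{i\notin B}\ell_i|\bar D_i|(1-|\bar D_i|).
\end{equation}
This is at most $C(\sum\ell_i^2)^{1/2}\E|t|\le C\Lambda$, and the second claim follows.
\end{proof}

In particular, $R(\hat\beta)=p(1+o(1))$.

\paragraph{Averaging over the observations.}
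We do not need each fitted value to be approximately normal. An averaged statement is enough. Let $(Z_i,Z_i')$ be centred Gaussian with the covariance of $(z_i,(Az)_i)$. Then $\Var Z_i=\ell_i$, $\Cov(Z_i,Z_i')=A_{ii}$ and $\Var Z_i'\le\ell_i$. Let $\eta^\circ$ be independent of these, with $\PP(\eta^\circ=\theta)=\tau_\theta$ for $\theta=\pm1$.

\begin{lemma}\label{lem:avg}
Suppose that $\Psi_i:\{-1,0,1\}\times\mathbb R^2\to\mathbb R$ satisfy
\[
|\Psi_i(\theta,x)|\le C(s_i+|x|)^2,\qquad
|\Psi_i(\theta,x)-\Psi_i(\theta,x')|\le C(s_i+|x|+|x'|)|x-x'|.
\]
Then
\[
\sum_is_i\,\E\Psi_i(\eta_i,t_i,(At)_i)=\sum_is_i\,\E\Psi_i(\eta^\circ,Z_i,Z_i')+o(\Lambda).
\]
\end{lemma}

\begin{proof}
First replace $t$ by $z$. Let $\Delta_i$ be the length of $((t-z)_i,(A(t-z))_i)$, so that $\sum\E\Delta_i^2\le C\Lambda$. The error is at most
\[
C\sum_i\big(\ell_i\|\Delta_i\|_2+s_i\E\Delta_i^2\big)\le C\sqrt{p\kappa\Lambda}+C\kappa^{1/3}\Lambda .
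\]

Next replace $\eta_i$ by $\sgn\varepsilon_i$. The probabilities $b_i=\PP(\eta_i\ne\sgn\varepsilon_i)$ sum to at most $p+C\sqrt{np}\le Cn\sqrt\kappa$, by \eqref{eq:flip}. Both $z_i$ and $(Az)_i$ have $L^4$ norm at most $Cs_i$. By the Cauchy--Schwarz and H\"older inequalities, the error is at most
\[
C\sum_is_i^3\sqrt{b_i}\le C\Big(\sum_i\ell_i^2\Big)^{3/4}\Big(\sum_ib_i\Big)^{1/4}\le C\kappa^{1/8}\Lambda .
\]

Finally,
\[
(z_i,(Az)_i)/s_i=\sum_j(H_{ij},A_{ij})\,\psi(\varepsilon_j)/(\sqrt v\,s_i).
\]
The terms are independent and centred. They are bounded by $C\kappa^{1/3}$, because $|H_{ij}|,|A_{ij}|\le s_is_j$. Deleting the term $j=i$ leaves a vector independent of $\varepsilon_i$. Its quadratic Wasserstein distance to $(Z_i,Z_i')/s_i$ is $o(1)$, uniformly in $i$: along any subsequence on which the bounded covariance matrices converge, Lindeberg's theorem applies and second moments converge. Coupling the two vectors independently of $\varepsilon_i$ shows that the last replacement costs $o(1)\sum s_i^3$.
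\end{proof}

In all applications we set $\Psi_i(0,\cdot)=0$. As a first one, take $\Psi_i(\theta,x_1,x_2)=\sqrt v\,s_i(\theta x_1)_-/\tau_\theta$. Its average over $\theta=\eta^\circ$ is $\sqrt v\,s_i|x_1|$. By \eqref{eq:Dbar}, the right side of \eqref{eq:var} differs from $\sum s_i\E\Psi_i(\eta_i,t_i,(At)_i)$ by $O(\sum\ell_i\E t_i^2)=O(p\kappa^{2/3})$. Hence
\begin{equation}\label{eq:bahadur}
\E|t-z|^2=\frac{\sqrt2}{\sqrt{\pi v}}\,\Lambda+o(\Lambda).
\end{equation}

\paragraph{The effect of a local correction.}

\begin{proposition}\label{prop:kernel}
Let $k$ be odd and measurable, with $|k(u)|\le Le^{-|u|/L}$. Put $d_i=k(r_i/s_i)$ and $c_k=\int_0^\infty k$. Uniformly over such $k$,
\begin{align}
\E\langle At,d\rangle&=\sum_iA_{ii}s_i\Big(c_k-\int_{\mathbb R}(k*\varphi)(y)\,g(s_iy)\,dy\Big)+o(\Lambda),\label{eq:cross}\\
\E\langle d,Ad\rangle&=\sqrt v\,\Big(\int_{\mathbb R}k^2\Big)\sum_iA_{ii}s_i+o(\Lambda).\label{eq:quad}
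\end{align}
\end{proposition}

\begin{proof}
\emph{The conditional mean.} Choose $c_0\in(0,1]$, depending only on $\tau$ and $K$, so that $\tau/2\le F\le(1+\tau)/2$ on $[-c_0,c_0]$. Put $I_0=B\cup\{i:|t_i|>c_0\}$ and $\mu=\E[d\mid\G]$. For $i\notin I_0$, Lemma~\ref{lem:cond} gives
\[
\mu_i=\frac{\eta_is_i}{P_i}\int_0^\infty k(u)f(t_i+\eta_is_iu)\,du,
\qquad
\frac1{P_i}=\frac1{\tau_{\eta_i}}+\frac{\eta_i\sqrt v\,t_i}{\tau_{\eta_i}^2}+O(t_i^2).
\]
Expand $f$ by (A2). The leading term is $c_ks_ia_i/\sqrt v$. In it, substitute $a_i=\E[\psi(\varepsilon_i)\mid\G]-\bar D_i$ and use \eqref{eq:Dbar}. The result is
\begin{equation}\label{eq:mu}
\mu_i=\frac{c_k}{\sqrt v}\,s_i\,\E[\psi(\varepsilon_i)\mid\G]+s_i\,\Xi_i(\eta_i,t_i)+\zeta_i,
\end{equation}
where $|\zeta_i|\le Cs_i(\nu(t_i)+\ell_i)$ and
\[
\Xi_i(\theta,x)=\frac{c_kvx}{\tau_\theta^2}-\frac{c_kx\,\mathbf 1\{\theta x<0\}}{\tau_\theta}
-\frac{\theta}{\tau_\theta}\int_0^\infty k(u)\Gamma(x+\theta s_iu)\,du .
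\]
This function is Lipschitz in $x$ and bounded by $C(|x|+s_i)$.

Set $\Xi_i(0,\cdot)=0$, and let \eqref{eq:mu} define $\zeta_i$ on $I_0$ as well. Then $|\zeta_i|\le Cs_i$ on $B$, where $d_i=0$, and $|\zeta_i|\le C\nu(t_i)$ on $I_0\setminus B$. Moreover $|I_0|\le p+C|\nu(t)|^2$. Applying \eqref{eq:d3} on $I_0$ and \eqref{eq:d2} off $I_0$, we get
\[
|H\zeta|\le C\Big(\frac{p+|\nu(t)|^2}{n}\Big)^{1/3}\big(\kappa^{1/3}\sqrt p+|\nu(t)|\big).
\]
By Lemma~\ref{lem:mom}, $\|H\zeta\|_2\le C\kappa^{2/3}\sqrt p$. We also have $\E|H(s\psi(\varepsilon))|^2=v\sum\ell_i^2\le Cp\kappa$.

\emph{The cross term.} Since $t$ is $\G$-measurable, $\E\langle At,d\rangle=\E\langle At,\mu\rangle$. The vector $\zeta$ contributes $O(p\kappa^{2/3})$. The first term of \eqref{eq:mu} contributes
\[
\frac{c_k}{\sqrt v}\,\E\langle Az,s\psi(\varepsilon)\rangle+O(\sqrt{p\kappa\Lambda})=c_k\sum_iA_{ii}s_i+o(\Lambda).
\]
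For the second term, apply Lemma~\ref{lem:avg} with $\Psi_i(\theta,x_1,x_2)=x_2\Xi_i(\theta,x_1)$. Because $v/\tau+v/(1-\tau)=1$, the first two parts of $\Xi_i$ cancel on average, and
\[
\E\,\Xi_i(\eta^\circ,x)=-\int_{\mathbb R}k(u)\Gamma(x+s_iu)\,du .
\]
Gaussian integration by parts gives
\[
\E[Z_i'\,\Xi_i(\eta^\circ,Z_i)]=-A_{ii}\int k(u)\,\E g(Z_i+s_iu)\,du=-A_{ii}\int(k*\varphi)(y)g(s_iy)\,dy .
\]
This proves \eqref{eq:cross}.

\emph{The quadratic term.} By conditional independence,
\[
\E\langle d,Ad\rangle=\E\langle\mu,A\mu\rangle+\sum_iA_{ii}\,\E\Var(d_i\mid\G).
\]
From \eqref{eq:mu} and \eqref{eq:d2}, $\E\langle\mu,A\mu\rangle\le\E|H\mu|^2\le Cp\kappa^{2/3}$. For $i\notin B$,
\[
\Var(d_i\mid\G)=\frac{\sqrt v\,s_i}{\tau_{\eta_i}}\int_0^\infty k^2+O(\ell_i+t_i^2).
\]
Off $I_0$ this follows from the same integral formula with $k^2$ in place of $\eta_ik$. On $I_0\setminus B$ it holds because $k$ is bounded. The remainders contribute $O(p\kappa^{2/3})$ in total. Lemma~\ref{lem:avg} with $\Psi_i=A_{ii}/\tau_\theta$ now gives \eqref{eq:quad}.
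\end{proof}

\paragraph{Estimating the scale.}
Let $\delta(\lambda)=-(\lambda/\sqrt v)\,Hk_h(r/(\lambda s))$, so that $X\hat\beta_h=t+\delta(\hat\sigma)$.

\begin{lemma}\label{lem:scale}
$\E|\delta(\hat\sigma)-\delta(1)|^2=o(p\kappa)$.
\end{lemma}

\begin{proof}
Consider the $\G$-measurable event
\[
\Omega=\Big\{|t|^2\le n\kappa^{2/3},\ \ \Big|\sum_i a_i\Big|\le n\kappa^{1/3}\Big\}.
\]
From $a=\E[\psi(\varepsilon)\mid\G]-\bar D$, \eqref{eq:flip} and Lemma~\ref{lem:mom}, we get $\|\sum a_i\|_q\le Cn\sqrt\kappa$. Taking $q=36$ gives $\PP(\Omega^c)\le C\kappa^6$.

On $\Omega$, the sign $\theta=\pm1$ occurs $n\tau_\theta+O(n\kappa^{1/3})$ times. Also $|I_0|\le Cn\kappa^{2/3}$ and $\sum|t_i|\le n\kappa^{1/3}$. For $0<u\le C\kappa^{1/3}$ and $i\notin I_0$,
\[
\PP(|r_i|\le u\mid\G)=\sqrt v\,u/\tau_{\eta_i}+O(u|t_i|+u^2).
\]
So $\#\{i:0<|r_i|\le u\}$ is a sum of conditionally independent indicators with mean $2\sqrt v\,nu+O(n\kappa^{2/3})$. At $u=(1\pm\kappa^{3/10})N/(2\sqrt v\,n)$ this mean is $N(1\pm\kappa^{3/10}+O(\kappa^{1/3}))$. Chernoff's bound and $N\ge\kappa^{-2/3}$ give
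\[
\PP(|\hat\sigma-1|>\kappa^{3/10})\le C\kappa^6+2\exp(-cN\kappa^{3/5})\le C\kappa^6 .
\]

With $M$ as in the proof of Lemma~\ref{lem:mom}, at least half of the $|r_i|$ are at most $M+2|t|/\sqrt n\le CM$. Hence $\|\hat\sigma\|_4\le C\kappa^{-1/3}$. Since $|\delta(\lambda)|\le C\lambda\sqrt n$, the event $|\hat\sigma-1|>\kappa^{3/10}$ contributes at most $Cn\kappa^{-2/3}\kappa^3=o(p\kappa)$.

The first two $\lambda$-derivatives of $\lambda k_h(u/\lambda)$, as functions of $u$, satisfy the hypotheses of Proposition~\ref{prop:kernel}, uniformly for $\lambda\in[1/2,2]$. By \eqref{eq:quad},
\[
\E\sup_{[1/2,2]}|\delta'|^2\le C\int_{1/2}^2\E\big(|\delta'|^2+|\delta''|^2\big)\,d\lambda\le C\Lambda .
\]
The event $|\hat\sigma-1|\le\kappa^{3/10}$ therefore contributes at most $C\kappa^{3/5}\Lambda=o(p\kappa)$.
\end{proof}

\begin{theorem}[Risk Expansion for the Smoothed Regression Quantile]\label{thm:exp}
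Assume (A1)--(A2) and fix $h>0$. Put $w_h(y)=\Phi(y)-\Phi(y/\sqrt{1+h^2})$. Then
\[
R_A(\hat\beta)-R_A(\hat\beta_h)=\frac1{\sqrt v}\sum_{i=1}^nA_{ii}s_i\,\gamma_i(h)+o(\Lambda),
\]
where
\[
\gamma_i(h)=\frac h{\sqrt\pi}-2\int_0^\infty w_h(y)\big(g(s_iy)-g(-s_iy)\big)\,dy .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scale}, replacing $\delta(\hat\sigma)$ by $\delta(1)$ changes the risk by $\sqrt p\cdot o(\sqrt{p\kappa})=o(\Lambda)$. With $d=k_h(r/s)$, the risk difference is then
\[
\frac2{\sqrt v}\,\E\langle At,d\rangle-\frac1v\,\E\langle d,Ad\rangle .
\]
Apply Proposition~\ref{prop:kernel}. For $u\ne0$ we have $k_h(u)=\mathbf 1\{u>0\}-\Phi(u/h)$. So $k_h*\varphi=w_h$, which is odd. Finally,
\[
2\int_0^\infty k_h-\int_{\mathbb R}k_h^2=h\int_{\mathbb R}\Phi(1-\Phi)=\frac h{\sqrt\pi}.\qedhere
\]
\end{proof}

\paragraph{Remark.} The term $h/\sqrt\pi$ is the noise removed by smoothing, and it is the same for all laws. The integral is the cost of a peak of the density at the target quantile. Log-concavity limits how sharp that peak can be.

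\section{Efficiency and the Optimal Smoothing Level}\label{sec:eff}

\subsection{Efficiency Implications}

Define
\[
\gamma(h)=\frac{h-\sqrt2\,(\sqrt{1+h^2}-1)}{\sqrt\pi}.
\]
This function is positive exactly on $(0,2\sqrt2)$. Its unique maximum is $\gamma(1)=\gamma^*$.

\begin{corollary}[Uniform Improvement]\label{cor:dom}
Assume (A1) and fix $h>0$. Uniformly over $F\in\mathcal L$,
\[
R_A(\hat\beta)-R_A(\hat\beta_h)\ge\frac{\gamma(h)}{\sqrt v}\sum_iA_{ii}s_i+o(\Lambda),
\]
with equality at $F_*$. If $h<2\sqrt2$, the following hold.
\begin{itemize}
\item[(a)] There is $\kappa_0=\kappa_0(\tau,K,h)>0$ such that, whenever $p/n\le\kappa_0$,
\[
R(\hat\beta_h)\le\Big(1-\frac{\gamma(h)}{2\sqrt v}\sqrt{\frac pn}\,\Big)R(\hat\beta)
\qquad\text{for all }\beta\text{ and all }F\in\mathcal L .
\]
\item[(b)] For fixed $p$ and $n\ge n_0(p,\tau,K,h)$, every nonzero linear combination of the coefficients has strictly smaller mean squared error under $\hat\beta_h$ than under $\hat\beta$, for all $\beta$ and all $F\in\mathcal L$.
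\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:blc}, $g(y)-g(-y)\le1$. At $F_*$ equality holds for all $y>0$. On $(0,\infty)$ the function $w_h$ is positive and has integral $(\sqrt{1+h^2}-1)/\sqrt{2\pi}$. So $\gamma_i(h)\ge\gamma(h)$, with equality at $F_*$.

Part (a) follows from $\Lambda\ge p\sqrt\kappa$ and $R(\hat\beta)=p(1+o(1))$. For (b), take $A=uu^\top$ with $u\in V$ and $|u|=1$. Since $s_i\ge|u_i|$, we have $\sum A_{ii}s_i\ge\sum|u_i|^3\ge n^{-1/2}$, whereas $\Lambda\le Cp^{3/2}n^{-1/2}$.
\end{proof}

\paragraph{Gaussian illustration.} For Gaussian errors we may take $g$ constant, so $\gamma_i(h)=h/\sqrt\pi$. The leading gain increases with $h$ and has no finite maximiser. The same holds for Student and Cauchy errors.

\paragraph{Laplace illustration.} At $F_*$ the coefficient is $\gamma(h)$, with the finite optimum $h=1$. Thus two regimes like those described by \citet{MDE1} do occur for feasible estimators. They occur at second order, and they are separated by the shape of the density at the quantile rather than by its tails.

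\subsection{Optimality among All Estimators}

Until Theorem~\ref{thm:opt}, let $F=F_*$. Let $\RR$ be the $\sigma$-field generated by $(I_n-H)\varepsilon$. The Pitman estimator $\beta^*$ is the mean of the Gibbs measure proportional to
\[
\exp\Big(-\sum_i\rho(Y_i-x_i^\top b)/\sqrt v\Big)\,db,
\]
the posterior used by \citet{YM}. By the Hunt--Stein theorem, it is minimax in $\beta$ for every quadratic loss when the error law is $F_*$ \citep{Kiefer}. Under the Gibbs measure, $\varepsilon-Xb$ has the conditional law of $\varepsilon$ given $\RR$. Hence
\[
t^*:=X\beta^*=\varepsilon-\E[\varepsilon\mid\RR].
\]

Let $t'$ be the fitted vector of any regression equivariant estimator with finite risk. Its residual $r'=\varepsilon-t'$ is $\RR$-measurable. So $t^*=t'-\E[t'\mid\RR]$, and
\begin{equation}\label{eq:pyth}
\E\langle t',At'\rangle=\E\langle t^*,At^*\rangle+\E\langle t'-t^*,A(t'-t^*)\rangle .
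\end{equation}
Given $\RR$, the density of $t'$ at $w\in V$ is proportional to $\exp(-\sum\rho(r_i'+w_i)/\sqrt v)$. Its logarithmic gradient at $w=t'$ is $-z$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E\langle t',z\rangle=p .
\end{equation}
Taking $t'=t$ and using \eqref{eq:bahadur}, we obtain
\begin{equation}\label{eq:riskKB}
R(\hat\beta)=p+\E|t-z|^2=p+\frac{\sqrt2}{\sqrt{\pi v}}\Lambda+o(\Lambda).
\end{equation}

To bound $R(\beta^*)$ from below, we leave out one observation at a time, as \citet{EK} do for M-estimators. This reduces the problem to one dimension. For a law $Q$ on $\mathbb R$ and independent $U,U',U''$ with law $Q$, put
\[
J(Q)=\frac12\,\E\Big[(U-U')\int_{U'}^{U}\big(\rho(y-U)+\rho(y-U')-\rho(y-U'')\big)\,dy\Big].
\]
Write $W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:one}
Let $U$ have a centred log-concave law $Q$ with variance $\omega^2$. Let $\xi=U+\varepsilon_0$, where $\varepsilon_0\sim F_*$ is independent of $U$. Let $Q^\xi$ be the conditional law of $U-\E[U\mid\xi]$ given $\xi$. Then
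\begin{gather*}
\E\Var(U\mid\xi)-\frac1{\sqrt v}\,\E\Cov(U,\mathbf 1\{U>\xi\}\mid\xi)\ge\frac{J(Q)}{\sqrt v}-C\omega^4,\\
\E\,W_2^2(Q,Q^\xi)\le C\omega^3 .
\end{gather*}
\end{lemma}

\begin{proof}
A centred log-concave variable satisfies $\E e^{c|U|/\omega}\le2$ for an absolute constant $c$. Fix a small constant $\omega_0$. For $\omega>\omega_0$ both claims are immediate: the expected covariance is at most $\omega$, $|J(Q)|\le C\omega^3$, and $\E W_2^2\le4\omega^2$.

Let $\omega\le\omega_0$. Then $\E|U|^je^{C|U|}\le C'\omega^j$ for $0\le j\le4$. Given $\xi=y$, the law of $U$ has density $\lambda_y(u)=f(y-u)/\E f(y-U)$ with respect to $Q$. Since $\log f$ is Lipschitz,
\[
|\lambda_y(u)-1|\le C(|u|+\omega)e^{C|u|}.
\]
Thus $|\E[U\mid\xi]|\le C\omega^2$ and $\E\Var(U\mid\xi)\ge\omega^2-C\omega^4$. A maximal coupling gives
\[
W_2^2(Q,\lambda_yQ)\le2\int u^2|\lambda_y-1|\,dQ\le C\omega^3 .
\]
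Centring moves $\lambda_yQ$ by at most $C\omega^2$, so the second claim follows.

Writing the conditional covariance with two independent copies gives
\[
\E\Cov(U,\mathbf 1\{U>\xi\}\mid\xi)
=\frac12\,\E\Big[(U-U')\int_{U'}^U\frac{f(y-U)f(y-U')}{\int f(y-u)\,Q(du)}\,dy\Big].
\]
By Jensen's inequality in the denominator, the ratio is at most $\sqrt v\,e^{-b(y)/\sqrt v}$, where
\[
b(y)=\rho(y-U)+\rho(y-U')-\int\rho(y-u)\,Q(du).
\]
For $y$ between $U$ and $U'$ we have $|b(y)|\le C(|U|+|U'|+\omega)$. Using $e^{-x}\le1-x+x^2e^{|x|}$, the expected covariance is at most $\sqrt v\,\omega^2-J(Q)+C\omega^4$. This proves the first claim.
\end{proof}

\begin{proposition}\label{prop:pitman}
Under (A1) and $F=F_*$, $\ R(\beta^*)\ge p+\Lambda/\sqrt{\pi v}+o(\Lambda)$.
\end{proposition}

\begin{proof}
\emph{Reduction to one dimension.} Since $\ell_i<1$, the design keeps full rank when row $i$ is deleted. Fit least squares to the remaining observations. Let $\RR_i$ be the $\sigma$-field of their residuals, and let $\tilde\varepsilon_i$ be the prediction at $x_i$. Put
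\[
U_i=\E[\tilde\varepsilon_i\mid\RR_i]-\tilde\varepsilon_i,\qquad\xi_i=U_i+\varepsilon_i .
\]
The linear map sending $\varepsilon$ to these residuals and to $\varepsilon_i-\tilde\varepsilon_i$ has kernel $V$. So $\RR$ is generated by $\RR_i$ and $\xi_i$, and $t_i^*=\E[U_i\mid\RR]-U_i$. The error $\varepsilon_i$ is independent of $(U_i,\RR_i)$.

The conditional law $Q_i$ of $U_i$ given $\RR_i$ is centred. It is log-concave, because restriction to affine subspaces and linear images preserve log-concavity \citep{Prekopa}. The coefficients of $\tilde\varepsilon_i$ have squared norm $\ell_i/(1-\ell_i)$, so
\[
\E U_i^4\le16\,\E(\tilde\varepsilon_i-\E\tilde\varepsilon_i)^4\le C\ell_i^2 .
\]

Now $R(\beta^*)=\sum\E\Var(U_i\mid\RR)$, while \eqref{eq:ibp} for $t^*$ reads
\[
\sum_i\E\Cov(U_i,\mathbf 1\{U_i>\xi_i\}\mid\RR)=\sqrt v\,p .
\]
Applying Lemma~\ref{lem:one} conditionally on each $\RR_i$ and summing, we get
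\begin{equation}\label{eq:sumJ}
R(\beta^*)-p\ge\frac1{\sqrt v}\sum_i\E J(Q_i)-Cp\kappa .
\end{equation}

\emph{Gaussian approximation.} Given $\RR$, the law of $t$ has Fisher information $\E[|t-z|^2\mid\RR]$ relative to the standard Gaussian law on $V$. Twice the relative entropy is at most the relative Fisher information \citep{Gross}, and $W_2^2$ is at most twice the relative entropy \citep{Tal}. Centring turns $t$ into $t^*$ and does not increase the distance to a centred law. Reading an optimal coupling coordinate by coordinate gives
\[
\sum_i\E\,W_2^2\big(\mathrm{law}(t_i^*\mid\RR),\,\mathcal N(0,\ell_i)\big)\le\E|t-z|^2\le C\Lambda .
\]
The conditional law of $-t_i^*$ is $Q_i^{\xi_i}$. The second bound in Lemma~\ref{lem:one} therefore yields
\[
\sum_i\E W_2^2(Q_i,\mathcal N(0,\ell_i))\le C\Lambda .
\]
The function of $(U,U',U'')$ defining $J$ is locally Lipschitz and positively homogeneous of degree three. By Cauchy--Schwarz and the bound on $\E U_i^4$,
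\[
\sum_i\E\big|J(Q_i)-J(\mathcal N(0,\ell_i))\big|
\le C\sum_i\ell_i\big(\E W_2^2(Q_i,\mathcal N(0,\ell_i))\big)^{1/2}\le C\sqrt{p\kappa\Lambda}.
\]

\emph{The constant.} Take $Q=\mathcal N(0,1)$ and write $\rho(u)=|u|/2+(\tau-\frac12)u$. The linear part contributes zero to $J$, by symmetry. Gaussian integration by parts gives
\[
\E\Big[(U-U')\int_{U'}^U|y-U''|\,dy\Big]=2\,\E|U-U''| .
\]
Hence
\[
J(\mathcal N(0,1))=\tfrac14\E|U-U'|^3-\tfrac12\E|U-U''|=\frac2{\sqrt\pi}-\frac1{\sqrt\pi}=\frac1{\sqrt\pi}.
\]
So $J(\mathcal N(0,\ell_i))=s_i^3/\sqrt\pi$, and \eqref{eq:sumJ} gives the claim.
\end{proof}

\begin{theorem}[Optimal Guaranteed Gain]\label{thm:opt}
Assume (A1). Let $\mathcal F$ be any subclass of $\mathcal L$ that contains $F_*$, for example the log-concave laws. Then, with the supremum taken over all estimators,
\[
\sup_T\ \inf_{\beta\in\mathbb R^p,\,F\in\mathcal F}\big[R_A(\hat\beta)-R_A(T)\big]
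=\frac{\sqrt2-1}{\sqrt{\pi\tau(1-\tau)}}\sum_{i=1}^nA_{ii}\sqrt{\ell_i}+o(\Lambda).
\]
Moreover, \eqref{eq:main} holds with $\mathcal F$ in place of $\mathcal L$. The estimator $\hat\beta_1$ attains both values up to the stated remainders.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:dom} shows that $\hat\beta_1$ achieves the stated gain. For the converse, take $F=F_*$. By \eqref{eq:riskKB} and Corollary~\ref{cor:dom},
\[
R(\hat\beta_1)=p+\Lambda/\sqrt{\pi v}+o(\Lambda).
\]
Proposition~\ref{prop:pitman} and \eqref{eq:pyth} with $A=H$ then force
\begin{equation}\label{eq:close}
\E|X(\hat\beta_1-\beta^*)|^2=o(\Lambda).
\end{equation}
Using \eqref{eq:pyth} again, $R_A(\beta^*)=R_A(\hat\beta_1)+o(\Lambda)$ for every $A$. The risk of $\hat\beta$ does not depend on $\beta$, and $\beta^*$ is minimax. So every $T$ satisfies, at $F_*$,
\[
\inf_\beta\,[R_A(\hat\beta)-R_A(T)]\le R_A(\hat\beta)-R_A(\beta^*)=\frac{\gamma^*}{\sqrt v}\sum_iA_{ii}s_i+o(\Lambda).
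\]
The ratio form follows because $R(\hat\beta)=p(1+o(1))$ uniformly over $\mathcal L$.
\end{proof}

\paragraph{Interpretation.} The regression quantile is a mode of the Gibbs measure. By \eqref{eq:close}, under $F_*$ the level $h=1$ moves it to the mean of that measure. By \eqref{eq:pyth}, every equivariant estimator attaining \eqref{eq:main} must do the same. The guaranteed gain over all of $\mathcal L$ is thus as large as the gain available when the errors are known to have law $F_*$.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the leading terms of Theorem~\ref{thm:exp}. The entries come from the formulas and are not simulations. For median regression with equal leverages, the relative gain is $2\sqrt{p/n}$ times the entry. With $p/n=0.01$ and $h=1$, the leading term is $4.7\%$ for Laplace errors, at least that for all log-concave errors, and $11.3\%$ for Gaussian errors.

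\begin{table}[!ht]
\centering
\caption{The coefficient $\gamma_i(h)$. Positive values are gains.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Error law & $h=0.5$ & $h=1$ & $h=2$ & $h=2\sqrt2$ & $h=4$\\
\midrule
Gaussian & $0.282$ & $0.564$ & $1.128$ & $1.596$ & $2.257$\\
Asymmetric Laplace $F_*$ & $0.188$ & $0.234$ & $0.142$ & $0$ & $-0.235$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Regression quantiles can be improved for all log-concave errors at once, by a closed-form correction computed from the data. The right bandwidth is one standard error of the fitted value. The relative gain is of order $\sqrt{p/n}$, and no estimator can guarantee a larger constant.

The optimality concerns the guaranteed gain, and larger gains are possible at particular laws. The results assume identically distributed errors and a small ratio $p/n$, and they do not give a numerical value for $\kappa_0$. The least favourable law for larger ratios, and the case of heteroscedastic errors, remain open.

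\end{document}
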